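# The Exact Worst Case of the Continuous Lower Bound for Three-Dimensional Bin Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many three-dimensional bins of volume $B$ may be needed to pack, orthogonally and without rotation, rectangular items of total volume at most $V$, each of which fits into a bin. The answer is $\max\{3,\lceil 8V/B\rceil-1\}$ for every $V>0$, and a packing within this bound can be found in polynomial time. This replaces the bound $8V/B+5$ of Martello, Pisinger and Vigo by the best possible one. It also shows that their asymptotic worst-case ratio $\frac18$ for the continuous lower bound is the absolute ratio. For cubical bins and $90^\circ$ rotations the constant 3 can be lowered to 2. In dimension $d\ge4$ we prove that $\lceil 2^dV/B\rceil-1$ bins suffice whenever $V/B$ exceeds a threshold that tends to zero exponentially in $d$.

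## 1 Introduction

An instance of the *Three-Dimensional Bin Packing Problem* (3D-BPP) consists of a bin size $W\times H\times D$ and a finite set $J$ of items. Item $j$ has positive integer sizes $w_j\le W$, $h_j\le H$ and $d_j\le D$. The items must be placed in as few bins as possible, without overlap and in their given orientation. The simplest estimate of the optimum is the total item volume divided by the bin volume, and we ask how far the optimum can be from this estimate.

Three lines of earlier work bear on this question.

- *Bin packing.* Martello, Pisinger and Vigo [11] proved that the optimum is at most eight times the estimate plus five, and that the factor eight cannot be reduced. Kar, Khan and Rau [9], who give a 6-approximation relative to the optimum, quote this volume bound with an additive constant. We know of no published sharp version.
- *Rectangle packing.* Steinberg [13] gave an area condition under which rectangles fit into one bin, and Jansen and Zhang [7] derived a useful variant. Harren and van Stee [6] apply these results after separating wide rectangles from tall ones, as we also do.
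- *Strip packing.* Li and Cheng [10] and Diedrich, Harren, Jansen, Thöle and Thomas [4] bounded the height of a three-dimensional packing in terms of its volume; see also Buchwald and Scheithauer [1]. From this literature we take the idea of sorting the items by one size and grouping them into layers by base area (see [9, Section 2.1]).

Section 2 states the exact bound and reduces it to one case: items of total volume at most half a bin fit into three bins. Section 3 develops the main tool, a packing of a list of rectangles that is economical for all prefixes of the list at once. Section 4 settles the three-bin case and treats rotations. Section 5 deals with higher dimensions.

As in [11], $Z$ is the optimal number of bins, $V$ is the total item volume, and $B=WHD$. In the proofs we scale the axes so that the bin is $[0,2]^3$. Item $j$ then has sizes $x_j,y_j,z_j\in(0,2]$. The scaled volume of a set $I$ is $v(I)$, so that $v(J)=8V/B$. We write $t_+=\max\{t,0\}$.

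## 2 The continuous lower bound

The *continuous lower bound* is $L_0=\lceil V/B\rceil$. Its *absolute worst-case performance ratio* is the infimum of $L_0/Z$ over all instances, while the *asymptotic* ratio only takes account of instances with $Z\to\infty$. In two dimensions the absolute ratio is $\frac14$ (Martello and Vigo [12]). In three dimensions, the inequality $Z\le 8V/B+5$ of [11] shows that the asymptotic ratio is $\frac18$, but it only places the absolute ratio between $\frac1{13}$ and $\frac18$.

**Theorem 1** *Every instance of 3D-BPP satisfies*
$$Z\le\max\left\{3,\ \left\lceil \frac{8V}{B}\right\rceil-1\right\},\tag{1}$$
*and a packing within this bound can be found in polynomial time. For every real $\nu>0$ there is an instance with $V\le\nu B$ and $Z=\max\{3,\lceil8\nu\rceil-1\}$.*

**Proof** We must show that $m$ bins suffice whenever $m\ge3$ is an integer and $v(J)\le m+1$. The case $m=3$ is Theorem 2 of Section 4. For $m>3$ we may assume $v(J)>4$, and we fill one bin as follows.

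1. If some item has volume at least 1, pack it alone.
2. Otherwise, collect items until their volume exceeds 3. It is then at most 4, so Theorem 2 packs them into three bins. Keep the fullest bin and unpack the other two.

The filled bin holds volume at least 1. The remaining volume is at most $m$, and by induction $m-1$ further bins suffice.

For tightness let $W=H=D=a$, with $a$ large and even. No two of the items $1\times a\times a$, $a\times1\times a$ and $a\times a\times1$ can share a bin, and together they have $V/B=3/a\le\nu$. Likewise, $m=\lceil8\nu\rceil-1$ cubes of side $a/2+1$ need $m$ bins. For these cubes $V/B$ tends to $m/8<\nu$ as $a$ grows. □

**Corollary 1** *Every nonempty instance satisfies $Z\le8L_0-1$, and equality occurs for every positive value of $L_0$. Hence the absolute worst-case performance ratio of $L_0$ is $\frac18$.*

**Proof** The inequality follows from (1). For a positive integer $\nu$ and large $a$, the cubes above have $L_0=\nu$ and $Z=8\nu-1$. □

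## 3 Packing lists of rectangles

In this section a *square* is a $2\times2$ bin, and all rectangles have sides at most 2. A rectangle of width $p$ and height $q$ is *small* if $p,q\le1$, *big* if $p,q>1$, *wide* if $p>1\ge q$, and *tall* if $q>1\ge p$. For a set $R$ of rectangles, $a(R)$ is the total area and $h(R)$ is the total height.

We use the following theorem of Steinberg [13]. If the rectangles of $R$ have widths at most $p\le P$ and heights at most $q\le Q$, and
$$2a(R)\le PQ-(2p-P)_+(2q-Q)_+,\tag{2}$$
then $R$ can be packed into a $P\times Q$ rectangle in polynomial time.

Part (a) of the next proposition is due to Jansen and Zhang [7] (see [6, Corollary 1]). We include a constructive proof.

**Proposition 1** *A set $R$ with $a(R)\le2$ fits into a square in each of the following cases:*

*(a) $R$ has no tall rectangle, or $R$ has no wide rectangle;*

*(b) $R$ has no big rectangle, its tall rectangles have total width $t\le1$, and each wide rectangle has width at most $2-t$.*

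**Proof** For (b), put the tall rectangles side by side at the left. The others have area at most $2-t$, and (2) applies with $P=2-t$, $Q=2$ and $q=1$.

For (a), assume by symmetry that no rectangle is tall. By (b) we may assume that one is big. Stack the rectangles of width greater than 1 in the lower left corner, widest first. The stack has height $\tau\in(1,2)$ and area greater than $\tau$.

Hang the small rectangles of height greater than $2-\tau$ in a row from the upper right corner, tallest first. Their total width $t$ satisfies $\tau+t(2-\tau)<2$, so $t<1$. Suppose that the row and the stack had a common interior point $(\xi,\eta)$. Then $\xi,\eta>1$, the stack would cover $[0,\xi]\times[0,\eta]$, and the row would cover $[\xi,2]\times[\eta,2]$. This would give
$$a(R)\ge\xi\eta+(2-\xi)(2-\eta)=2+2(\xi-1)(\eta-1)>2 .$$

The remaining rectangles have area at most $(1-t)(2-\tau)$. They fit into the free region $[0,2-t]\times[\tau,2]$ by (2), with $p=1$ and $q=2-\tau$. □

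Given a list of positive sizes, *First Fit* puts each size in turn into the first group whose total stays at most 2. If there is no such group it opens a new one, so a size above 2 stays alone. The following estimates are classical (cf. [8]). They also apply to every prefix of the list.

**Proposition 2** *If First Fit forms $N\ge2$ groups from sizes of total $\sigma$, then $\sigma>N$. If moreover all sizes are at most 1, then $N-1<\frac34(\sigma-\frac23)$.*

**Proof** Any two groups have combined total above 2, which gives the first claim. Now let all sizes be at most 1. Every group except the last has total above 1, and hence at least two members. If a group has total at most $\frac43$, all sizes in later groups exceed $\frac23$. Therefore all groups, except the last and at most one other, have total above $\frac43$. It follows that $\sigma>2+\frac43(N-2)$. □

Applying First Fit separately to wide and to tall rectangles can waste almost a whole square. The next result avoids this loss.

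**Proposition 3** *Any list of rectangles can be packed into squares, in polynomial time, so that every prefix $P$ of the list meets at most $\max\{2,a(P)\}$ squares.*

**Proof** Let $\Pi$ be the longest prefix of area at most 3. Until the last paragraph of the proof we assume $a(\Pi)\ge2$.

We shall partition the list into sets $X,F_1,F_2$ and give each rectangle a positive *size*. Writing $\sigma(\cdot)$ for total size, we require:

(i) $X$ fits into a square, and so does each subset of $F_1$ or of $F_2$ of size at most 2.

(ii) $\sigma(\Pi)=a(\Pi)$, and each rectangle outside $\Pi$ has size at most its area.

(iii) $\Pi\subseteq X\cup F_1$ and $\sigma(X\cap\Pi)\ge1$.

(iv) If a prefix $P$ meets $F_2$, then $\sigma(P\cap(X\cup F_2))\ge2$.

Given such a partition, use one square for $X$ and apply First Fit separately to $F_1$ and $F_2$, in list order. Since $\sigma(F_1\cap\Pi)\le2$, the prefix $\Pi$ meets at most two squares.

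A longer prefix $P$ has $a(P)>3$ and $a(P)\ge\sigma(P)$. It meets $1+N_1+N_2$ squares, where $N_i$ counts those of $F_i$. If $N_1,N_2\le1$ we are done. If neither number is 1, then $\sigma(P)\ge1+N_1+N_2$ by (iii) and Proposition 2. Finally, suppose that $N_i=1$ and the other number is at least 2. Then $\sigma(P\cap(X\cup F_i))\ge2$, by (ii) and (iii) if $i=1$ and by (iv) if $i=2$. Proposition 2 again gives $\sigma(P)\ge1+N_1+N_2$.

It remains to find the partition. Call $X_0\subseteq\Pi$ a *seed* if:

- it contains all tall rectangles of $\Pi$ and has area at least 1;
- it fits into a square;
- it still fits after the addition of any tall rectangles, provided that the resulting area is at most 2.

A seed yields a partition with sizes equal to areas. Extend $X_0$ to $X$ by the tall rectangles that follow $\Pi$, stopping just before the first one whose addition would leave the total area above 2. Let $F_2$ consist of the remaining tall rectangles, and $F_1$ of everything else. Condition (i) follows from the definition and Proposition 1(a), and (ii)–(iv) are immediate. A *transposed seed*, defined with "wide" in place of "tall", serves equally well.

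Let $\mathcal T,\mathcal W,\mathcal S$ be the sets of tall, wide and small rectangles of $\Pi$. By symmetry assume $a(\mathcal T)\le a(\mathcal W)$, so that $a(\mathcal T)\le\frac32$.

*Case 1: $a(\mathcal T\cup\mathcal S)\ge1$.* Add members of $\mathcal S$ to $\mathcal T$ until the area is at least 1. It is then at most 2, and the resulting set is a seed by Proposition 1(a).

*Case 2: $\Pi$ contains a big rectangle $e$, of width $p$ and height $q$.* If $a(\mathcal T)+pq\le2$, then $\mathcal T\cup\{e\}$ is a seed by Proposition 1(a). Otherwise both $\mathcal T\cup\{e\}$ and $\mathcal W\cup\{e\}$ have area above 2. We have
$$a(\mathcal T)+a(\mathcal W)\le3-pq\le(2-p)+(2-q).$$
Hence either $\mathcal T$ has total width at most $2-p$ and fits beside $e$, or $\mathcal W$ has total height at most $2-q$ and fits above $e$. This gives a seed or a transposed seed, the last requirement being vacuous.

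*Case 3: neither of the above holds.* Then $a(\mathcal W)>1$. If $h(\mathcal W)\le2$, the rectangles of $\mathcal W$ can be stacked, and $\mathcal W$ is a transposed seed.

So let $h(\mathcal W)>2$. Order $\mathcal W$ by nondecreasing width. Let $G$ be the shortest initial segment with $h(G)\ge1$, and let $\omega$ be the width of its last member. Then $h(G)<2$. That last member and its successors have widths at least $\omega$ and total height above 1. Consequently
$$a(\mathcal W)-h(\mathcal W)>\omega-1,\qquad a(\mathcal T\cup\mathcal S)\le3-a(\mathcal W)<2-\omega.\tag{3}$$
If $a(G)\ge\omega$, then $G\cup\mathcal T$ is a seed, because tall rectangles of total area at most $2-\omega$ fit beside the stack $G$.

If $a(G)<\omega$, we construct the partition directly.

- $X$ consists of $G$ and the longest initial segment, of area at most $2-\omega$, of the sublist of rectangles of width at most 1. By (3) it contains $\mathcal T\cup\mathcal S$.
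- $F_2$ consists of the other rectangles of width at most 1.
- $F_1$ consists of the rectangles of width above 1 that are not in $G$.

The size of a member of $F_1$ is its height, and the size of a rectangle of width at most 1 is its area. The members of $G$ receive any positive sizes with total
$$\sigma(G)=a(\mathcal W)-h(\mathcal W\setminus G)>h(G)+\omega-1\ge\omega .$$
The set $X$ fits into a square by Proposition 1(b). Subsets of $F_1$ of size at most 2 can be stacked, and Proposition 1(a) applies to such subsets of $F_2$. This proves (i). Conditions (ii) and (iii) hold by the choice of sizes, and (iv) holds because $\sigma(G)+(2-\omega)\ge2$.

Finally, suppose that $a(\Pi)<2$. If $\Pi$ is the whole list, two squares suffice by Proposition 1(a). Otherwise the next rectangle $e$ has area above $3-a(\Pi)$. Replace $e$ by a dummy of area $2-a(\Pi)$, and pack the new list as above. Then delete the dummy and give $e$ its own square. Prefixes without $e$ meet at most two squares. A prefix $P$ containing $e$ corresponds to a prefix $P'$ of the new list with $2\le a(P')<a(P)-1$. So $P$ meets at most $1+a(P')<a(P)$ squares. □

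## 4 Filling three bins

### 4.1 Layers

Along the $x$-axis, item $j$ has *length* $x_j$ and *face* $y_j\times z_j$, where the width is written first. Along the $y$-axis it has length $y_j$ and face $z_j\times x_j$. Along the $z$-axis it has length $z_j$ and face $x_j\times y_j$.

Fix an axis and a set $I$ of items. Let $\alpha_I(s)$ be the total face area of the items of $I$ that are longer than $s$. All integrals below are taken over $s>0$, so that $\int\alpha_I=v(I)$.

List the items by nonincreasing length and pack their faces into squares. Each square defines a *layer*, whose *thickness* is the largest length in it. Layers of total thickness at most 2 fit into a bin. The number $N(s)$ of layers thicker than $s$ is the number of squares met by a prefix of area $\alpha_I(s)$. The layers other than the $k$ thickest have total thickness
$$\int (N(s)-k)_+\,ds .\tag{4}$$

**Proposition 4** *Suppose that no item of $I$ has a tall face along the given axis. Let $K\subseteq I$ contain all items of face area above 1. For each of the following bounds, $I$ can be arranged in layers, in polynomial time, so that the total thickness of all layers but one does not exceed the bound:*

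*(a) $\int(\alpha_I-1)_+$;*

*(b) $v(K)+\frac34\int(\alpha_{I\setminus K}-\frac23)_+$.*

**Proof** For (a), apply First Fit to the face areas. Each group fits into a square by Proposition 1(a). Proposition 2 gives $(N(s)-1)_+\le(\alpha_I(s)-1)_+$, and we apply (4).

For (b), give each item of face area above 1 its own layer, whose thickness is less than the volume of the item. Apply First Fit to the set $I'$ of the other items. By Proposition 2 and (4), the resulting layers other than the thickest have total thickness at most
$$\tfrac34\int(\alpha_{I'}-\tfrac23)_+\le\tfrac34\,v(I'\cap K)+\tfrac34\int(\alpha_{I\setminus K}-\tfrac23)_+ .\qquad\square$$

We note for later use that, if an item $e$ has face area at most 1, then
$$\int(\alpha_{I\cup\{e\}}-1)_+\le v(I).\tag{5}$$

### 4.2 The packing algorithm

Call an item *big* if all its sizes exceed 1, and *small* if none does.

**Theorem 2** *If $v(J)\le4$, that is, $V\le B/2$, then $J$ can be packed into three bins in polynomial time.*

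**Proof** Suppose first that, along some axis, the items of length above 1 have total face area at least 2. Then $\alpha_J(s)\ge2$ for $s\le1$. Form layers along this axis using Proposition 3, and give each of the two thickest its own bin. By (4) the others have total thickness at most
$$\int(\alpha_J-2)_+=v(J)-\int\min\{\alpha_J,2\}\le4-2=2,$$
so they fit into the third bin.

From now on we assume that, along every axis, the items of length above 1 have total face area below 2. The items that are neither big nor small are partitioned into
$$J_x=\{j:x_j>1\ge z_j\},\quad J_y=\{j:y_j>1\ge x_j\},\quad J_z=\{j:z_j>1\ge y_j\}.$$
The algorithm has three steps.

1. Rename the axes cyclically so that $J_x$ has the largest volume of the three sets. Then add all big items to $J_x$.
2. Pack $J_x$, $J_y$ and $J_z$ into bins 1, 2 and 3, each as a single layer along its own axis. This is possible by Proposition 1(a). Set $S=S'=\emptyset$.
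3. For each small item $e$ in turn, try the following two moves, using both arrangements of Proposition 4. Carry out one move that succeeds.
   - Layer $J_x\cup J_y\cup S\cup\{e\}$ along the $x$-axis. If all layers but one have total thickness at most 2, repack bins 1 and 2 accordingly and add $e$ to $S$.
   - Layer $J_z\cup S'\cup\{e\}$ along the $y$-axis. If all layers but one have total thickness at most 1, repack bin 3 accordingly and add $e$ to $S'$.

No face is tall in either move. In the second move all lengths are at most 1, so the exceptional layer also fits into bin 3.

Suppose that both moves fail for a small item $e$ of sizes $x,y,z$. Put
$$U=J_x\cup J_y\cup S\cup\{e\},\qquad u=v(U),\qquad u'=v(J_z\cup S'),$$
so that $u+u'\le4$. By Proposition 4(a) and (5), failure of the second move gives $u'>1$. Hence
$$u<3.\tag{6}$$
Let $c$ be the total face area of $J_x$ along the $x$-axis. By Proposition 4(a), failure of the first move gives
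$$2<u-\int\min\{\alpha_U,1\}\le u-\min\{c,1\},$$
so $c<1$ by (6). In particular there are no big items. Thus $\gamma=v(J_x)$ satisfies
$$\gamma\ge v(J_y),\qquad\gamma\ge v(J_z),\qquad\gamma\ge c .$$

We now apply Proposition 4(b) to the first move with $K=J_y$, which is allowed because $c<1$. Write $\alpha=\alpha_{U\setminus J_y}$ and
$$\mu=x\min\{1-c,\,yz\}.$$
Since $\alpha_{J_x}\le c$, we have $\min\{\alpha(s),1\}\ge\alpha_{J_x}(s)$ for all $s$. For $s<x$ the item $e$ raises this lower estimate by $\min\{1-c,yz\}$. Therefore
$$\int\min\{\alpha,\tfrac23\}\ge\tfrac23\int\min\{\alpha,1\}\ge\tfrac23(\gamma+\mu).$$
Failure of the move gives $2<v(J_y)+\frac34\left(u-v(J_y)-\frac23(\gamma+\mu)\right)$. Using $v(J_y)\le\gamma$, we obtain
$$3u>8+\gamma+2\mu.\tag{7}$$

Next apply Proposition 4(b) to the second move with $K=J_z$, and put $\eta=y(xz-\frac23)_+$. Along the $y$-axis we have $\int(\alpha_{S'\cup\{e\}}-\frac23)_+\le v(S')+\eta$. Failure of the move gives $1<v(J_z)+\frac34(v(S')+\eta)$. Using $v(J_z)\le\gamma$, we obtain
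$$3u'>4-\gamma-3\eta.\tag{8}$$

Adding (7) and (8) and using $u+u'\le4$ yields $2\mu<3\eta$. Thus $\eta>0$, which forces $x>\frac23$. Also $3\eta=y(3xz-2)\le xyz$, so $\mu<xyz$. By the definition of $\mu$ this means $\mu=x(1-c)$, and hence $2\mu>1-c$. Now (7) gives $3u>8+c+(1-c)=9$, contradicting (6).

Step 3 therefore places every small item. □

### 4.3 Rotations

Bound (1) clearly remains valid when rotations are permitted. For cubical bins it can be strengthened.

**Theorem 3** *If $W=H=D$ and $90^\circ$ rotations are allowed, then $\max\{2,\lceil8V/B\rceil-1\}$ bins suffice. For every $\nu>\frac14$, some instance with $V\le\nu B$ needs $\lceil8\nu\rceil-1$ bins.*

**Proof** The cubes in the proof of Theorem 1 give the second claim. The induction in that proof works equally well with two bins in place of three. It is therefore enough to pack a set with $v(J)\le3$ into two bins.

Rotate the items so that $x_j\ge y_j\ge z_j$. Then no face along the $x$-axis or the $z$-axis is tall. Let $c$ be the total face area, along the $x$-axis, of the items with $x_j>1$. If $c\ge1$, the bound of Proposition 4(a) is at most $3-1=2$, and we are done.

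If $c<1$, these items fit into one bin as a single layer, all other items are small, and $z_j\le1$ for all $j$. While the first bin holds volume at most 1, add another small item and repack the bin along the $z$-axis. This is possible by Proposition 4(a) and (5).

Any items left over are small and have total volume below 2. Let $t$ be their largest length along the $z$-axis. An item of this length has face area at least $t^2$. Proposition 4(b) with $K=\emptyset$ then arranges the leftover items in layers of total thickness at most
$$t+\tfrac34\left(2-t\min\{t^2,\tfrac23\}\right)=\tfrac32+\max\{t-\tfrac34t^3,\ \tfrac t2\}\le2,$$
since $t\le1$ and $t-\frac34t^3\le\frac49$. □

## 5 Higher dimensions

We return to packing without rotation and scale the $d$-dimensional bin to $[0,2]^d$, so that $v(J)=2^dV/B$. Big items and layers are defined as before. Let
$$\rho=(20/3)^{1/3}<1.883 .$$

Rounding to powers of two, as in [11], would give an additive error of order $2^d$. We reduce this error by using a different rounding in every third coordinate and letting each item choose among three shifts. The two sequences of sizes and the splitting of free space used below are familiar from on-line packing [3, 5] and from packing with divisible sizes [2].

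**Proposition 5** *Any list of $k$-dimensional items with sizes at most 2 can be packed into cubes $[0,2]^k$ so that every prefix $P$ meets at most $v(P)+4\rho^k$ cubes.*

**Proof** For $t\in(0,2]$, let $f(t)$ be the smallest member of $\{1,\frac12,\frac14,\frac18,\dots\}$ that is at least $t/2$. Define $g(t)$ in the same way from $\{1,\frac13,\frac16,\frac1{12},\dots\}$. We always have $f(t)<t$. We also have $g(t)<t$ unless $\frac23<t\le1$, and in that range $f(t)^2g(t)=\frac14<\frac8{27}$. Hence
$$f(t)^2g(t)\le t^3\qquad\text{for all }t\in(0,2].\tag{9}$$

For $r\in\{0,1,2\}$, *rounding $r$* replaces the $i$-th size $t$ of an item by $2g(t)$ if $i\equiv r\pmod3$, and by $2f(t)$ otherwise. The *share* of the item is the fraction of a cube that it then occupies. By (9), the product of its three shares is at most the third power of its volume. Assign each item to a rounding under which its share is at most its volume. We pack the three resulting sublists separately.

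Fix $r$. Let $\sigma_i\in\{2,\frac53\}$ be the sum of the sequence used in coordinate $i$, and put $A_0=0$ and $A_k=\sigma_kA_{k-1}+1$. We show by induction on $k$ that the rounded items can be packed so that each prefix of total share $q$ meets at most $q+A_k$ cubes. For $k=0$ each item has share 1 and gets its own cube.

For $k>0$, group the items by their last rounded size $2\lambda$, and pack the faces of each group by induction. This produces slices of relative thickness $\lambda$. A prefix of total share $q$ meets slices of total relative thickness at most $q+\sigma_kA_{k-1}$.

Allocate the slices in the order of their first items. For each slice take the thinnest free slice that is thick enough, or a new cube if there is none. Cut it down by repeatedly dividing one piece into equal parts of the next thickness in the sequence. After each allocation there is at most one free slice of each thickness below 1, except that there may be two of thickness $\frac13$. The free slices thus have total relative thickness below 1, which completes the induction.

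Any three consecutive $\sigma_i$ have product $\rho^3$, so any $j$ consecutive ones have product at most $4\rho^{j-2}$. Hence $A_k\le4\rho^{k-2}/(\rho-1)<1.3\rho^k$. Summing over the three sublists gives the claim. □

**Theorem 4** *For $d\ge4$, every $d$-dimensional instance satisfies*
$$Z\le\max\left\{\lceil20d^2\rho^d\rceil,\ \left\lceil\frac{2^dV}{B}\right\rceil-1\right\}.$$

**Proof** Let $m$ be the right-hand side and put $\Delta=4d\rho^{d-1}$. Then $v(J)\le m+1$ and $m\ge9d\Delta$.

Consider any set $I$ of non-big items. Assign each item to an axis along which it is shortest. For each axis, sort the assigned items by nonincreasing length and apply Proposition 5 to their faces. All lengths are at most 1, so by (4) we obtain $d$ families of layers of total thickness at most
$$v(I)+\Delta.\tag{10}$$

Let there be $b$ big items, of total volume $b+E$. Each has volume above 1, so $b\le m$. Give each big item its own bin. This leaves $k=m-b$ empty bins, and the non-big items have volume at most $k+1-E$.

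Suppose that $k+1\ge4\Delta$. Layer all non-big items and apply First Fit to the thicknesses in each family. By (10) and Proposition 2, the number of bins used is at most
$$d+\tfrac34(k+1+\Delta)\le d+\tfrac{15}{16}(k+1)\le k,$$
where the last step uses $(k+1)/16\ge\Delta/4\ge d+1$.

Now suppose that $k+1<4\Delta$. Then $b>8d\Delta>2d(k+1)$ and $0<E\le k+1$. Put $\theta=2E/b$, so that $\theta<1/d\le\frac14$.

An item with all sizes above $1-\theta$ has volume above $1-d\theta$. Any $k+1$ such items would have total volume above
$$(k+1)(1-d\theta)\ge k+1-E .$$
Hence at most $k$ non-big items are of this kind, and each of them gets one of the empty bins.

The other non-big items form layers of thickness at most $1-\theta$ each, and at most $5\Delta$ in total by (10). Apply First Fit with capacity $1-\theta\ge\frac34$ to each family. By the first part of Proposition 2, rescaled, this gives at most $d+\frac83\cdot5\Delta\le14\Delta<b/2$ groups.

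By the choice of $\theta$, at least $b/2$ big items have volume at most $1+\theta$, and hence all their sizes are at most $1+\theta$. Placed in a corner, such an item leaves a free slice of thickness $1-\theta$ along any chosen axis. We put one group into each of these bins until all groups are placed. □

Cubes of side slightly more than half the bin side show that the second term in Theorem 4 cannot be lowered. The theorem thus gives the exact worst case for $V\le\nu B$ whenever $2^d\nu>\lceil20d^2\rho^d\rceil$. Since $\rho<2$, this includes all $\nu\ge1$ once $d$ is large.

**Corollary 2** *For all sufficiently large $d$, every nonempty $d$-dimensional instance satisfies $Z\le2^dL_0-1$, and the absolute worst-case performance ratio of $L_0$ is $2^{-d}$.* □

## 6 Conclusions

For 3D-BPP without rotation we have determined the worst-case number of bins for every bound on the total volume, and with it the absolute ratio of the continuous lower bound. Two questions about the extensions are not settled here. For cubical bins with $90^\circ$ rotations, Theorem 3 does not decide whether one bin always suffices when $V\le B/4$. For $d\ge4$, Theorem 4 does not determine the worst case below its threshold, which is less than one bin volume only when $d$ is large.
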